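\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ax}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tot}{tot}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{From Centric Consistency to Bregman Clustering:\\ An Axiomatic Characterization for Weighted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transformations that preserve a clustering are a source of labeled test data. K{\l}opotek and K{\l}opotek proposed for this purpose the contraction of points towards their gravity center. We ask which clustering functions obey such an axiom. We consider functions that split finite weighted subsets of $\R^m$, $m\ge2$, into any prescribed number of clusters, and we assume no cost function and no geometric symmetry. We require five properties: continuity away from ties, centric consistency for pairs of points in a cluster, locality, independence of the unit of weight, and isolation of remote points.

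We prove that every such function returns, on an open dense set of inputs, the global optimum of the clustering cost of one Bregman divergence $D$. The divergence is unique up to a factor, and $D(x,z)\to\infty$ as $\|z\|\to\infty$. Conversely, every exact minimizer for such a divergence has all five properties. If isolation is replaced by translation invariance, only $k$-means in a fixed linear coordinate system remains.
\end{abstract}

\section{Introduction}

To test a clustering algorithm one needs data whose correct partition is known. Axiomatic systems supply such data, because a transformation that must preserve the partition turns one labeled set into many. Kleinberg's consistency axiom \cite{Kleinberg} is of this kind, but $k$-means violates it. K{\l}opotek and K{\l}opotek \cite{KK} argued that it is also too rigid for continuous motions in a space of fixed dimension. They introduced \emph{centric consistency}, under which points of a cluster move towards their gravity center, and proved that exact $k$-means satisfies it.

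Their theorem shows that the axiom can be met. It leaves open the converse question: what do we know about an algorithm that passes all such tests? Centric consistency mentions no objective. It does not even mention a distance, since gravity centers are an affine notion.

We show that, together with four further properties, it produces both. We work with weighted data in $\R^m$, $m\ge 2$, and use the form of the axiom that contracts two points of a cluster. Continuity, locality and this axiom determine a Bregman divergence for which, away from ties, every point belongs to its nearest cluster center (Theorem~\ref{thm:nearest}). If, in addition, only relative weights matter and remote points are isolated, then the partition is a \emph{global} minimum of the corresponding cost (Theorem~\ref{thm:main}). The converse holds as well. Euclidean geometry enters only when a symmetry is imposed (Theorem~\ref{thm:sym}).

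Section~\ref{sec:div} reads the divergence off the way the function classifies points of negligible weight. Section~\ref{sec:global} shows that the function can switch from one partition to another only where their costs are equal, and deduces global optimality.

\section{Previous Work}

Kleinberg \cite{Kleinberg} proved that richness, scale-invariance and consistency are incompatible. Compatibility can be restored by weakening consistency \cite{CKM} or by asking for a hierarchy \cite{Kuroda}. Characterization theorems are known for single linkage \cite{ZB,CM} and for the family of linkage algorithms \cite{ABL}. We take the locality property from \cite{ABL,ABL2}. Weighted data were treated axiomatically in \cite{Wright,ABBL}.

The paper \cite{KK} proves that contracting a whole cluster preserves the $k$-means optimum and that, for $k=2$, any subset of a cluster may be contracted. The subset version was extended to all $k$ in \cite[Theorem 7]{K}. Our axiom is its two-point case. We also follow \cite{KK} in viewing a clustering function as classifying unseen points of the space.

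Bregman clustering was developed by Banerjee et al.\ \cite{BMDG}. Under regularity assumptions, Bregman divergences are the only losses whose expectation is always minimized by the mean \cite{Savage,BGW}. These theorems, like the axioms of Puzicha et al.\ \cite{PHB}, start from a given loss or cost. We know of no published characterization of Bregman clustering in terms of its output partitions alone.

Two of our tools come from elsewhere. Passing from pairwise separating hyperplanes to linear scores follows Young \cite{Young} and Gilboa and Schmeidler \cite{GS}. Here continuity replaces the diversity axiom of the latter. Using normals to a closed set, and commutators of motions that preserve it, follows Bony \cite{Bony}. We need a finite form of the commutator, since our convex function may have no second derivative. In spirit the result resembles Roberts' theorem \cite{Roberts}, which derives an objective from monotonicity.

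\section{Preliminaries}

Fix $m\ge2$. A \emph{weighted point} $(w,x)$ has a weight $w>0$ and a position $x\in\R^m$. The gravity center of a set $K$ of weighted points is denoted by $\mu(K)$.

\begin{definition}
A \emph{data set} is a finite set of weighted points with distinct positions. A \emph{clustering function} assigns to every data set $X$ and every $1\le k\le|X|$ a partition $f(X,k)$ of $X$ into $k$ nonempty clusters.
\end{definition}

When points are moved or reweighted, we identify partitions in the obvious way. We impose the axioms only away from ties, so that ties may be broken arbitrarily.

\begin{definition}
Consider finitely many points with nonnegative weights. An \emph{$\epsilon$-perturbation} is a data set obtained by replacing each point by finitely many \emph{descendants}, at distance less than $\epsilon$ from it, whose total weight differs from its weight by less than $\epsilon$. A point of weight $0$ may have no descendants. A data set $X$ is \emph{$k$-stable} if, on all its sufficiently small perturbations, $f(\cdot,k)$ returns the partition inherited from $f(X,k)$.
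\end{definition}

\begin{ax}[continuity]\label{ax:cont}
(a) Every data set with at least $k$ points can be made $k$-stable by an arbitrarily small change of its positions and weights.

(b) Let $A,B$ be weighted points at different positions, and let $y\in\R^m$ have weight $0$. On all sufficiently small perturbations of $(A,B,y)$, the function $f(\cdot,2)$ puts the descendants of $A$ into one cluster and those of $B$ into the other.

(c) For all such $A,B$ and a dense set of $y$, the descendants of $y$ either always join those of $A$, or always join those of $B$, on sufficiently small perturbations.
\end{ax}

Part (b) says that negligible noise does not take over a cluster. Part (c) says that two points classify a dense set of unseen points unambiguously.

\begin{ax}[centric consistency for pairs]\label{ax:centric}
Let $X$ be $k$-stable. Take two points of one cluster of $f(X,k)$, with gravity center $\mu$, and move both by $x\mapsto\mu+\lambda(x-\mu)$, where $0<\lambda\le1$. If the result $X'$ is a data set, then $f(X',k)=f(X,k)$.
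\end{ax}

\begin{ax}[locality]\label{ax:local}
If $X$ is $k$-stable and $\emptyset\ne\Delta\subseteq f(X,k)$, then $f(\bigcup\Delta,|\Delta|)=\Delta$.
\end{ax}

\begin{ax}[proportionality]\label{ax:prop}
If $X$ is $k$-stable, then multiplying all weights by the same positive number does not change $f(X,k)$.
\end{ax}

\begin{ax}[isolation]\label{ax:iso}
For every two-point data set $X$ and all $z$ with $\|z\|$ sufficiently large, $X\cup\{(1,z)\}$ is $2$-stable and $(1,z)$ forms one of its two clusters.
\end{ax}

\begin{definition}
A \emph{generator} is a differentiable, strictly convex function $\phi:\R^m\to\R$. Let $\ell_c(x)=\phi(c)+\langle\nabla\phi(c),x-c\rangle$ be its tangent at $c$. The \emph{Bregman divergence} and the \emph{cost} of a partition $\Gamma$ are
\[
D(x,c)=\phi(x)-\ell_c(x),\qquad Q_\Gamma(X)=\sum_{K\in\Gamma}\sum_{i\in K}w_iD(x_i,\mu(K)).
\]
\end{definition}

For $\phi(x)=\|x\|^2$ this is the $k$-means cost. For every generator, $\mu(K)$ minimizes $c\mapsto\sum_{i\in K}w_iD(x_i,c)$.

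We represent $(w,x)$ by the vector $p=(w,wx)\in\R^{m+1}$. Merging points into their gravity center is then vector addition. We extend an affine function $h$ on $\R^m$ to the linear form $h(p)=wh(x)$. The function $\Phi(p)=w\phi(x)$ is convex, continuously differentiable and homogeneous of degree one, and its differential at $p$ is $\ell_x$. We have $\Phi(p)>\ell_c(p)$ for $c\ne x$. Hence $\Phi(p+p')<\Phi(p)+\Phi(p')$ when the two positions differ. With the \emph{cluster sums} $P_K=\sum_{i\in K}p_i$,
\[
Q_\Gamma(X)=\sum_i\Phi(p_i)-F_\Gamma(X),\qquad\text{where}\quad F_\Gamma(X)=\sum_{K\in\Gamma}\Phi(P_K).
\]
So minimizing the cost means maximizing the \emph{value} $F_\Gamma$.

\section{Main results}

\subsection{The Characterization}

\begin{theorem}\label{thm:main}
Let $m\ge2$.

(a) Let $f$ have Properties \ref{ax:cont}--\ref{ax:iso}. Then there is a generator $\phi$ such that, for every $k$ and every $k$-stable $X$, the partition $f(X,k)$ minimizes $Q_\Gamma(X)$ over all partitions into $k$ clusters. The same holds on an open dense set of $n$-point data sets, for all $n\ge k$. The generator is unique up to a positive factor and an affine summand, and
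\begin{equation}\label{eq:growth}
D(x,z)\to\infty\quad\text{as }\|z\|\to\infty,\quad\text{for every }x.
\end{equation}

(b) Let $\phi$ be a generator satisfying \eqref{eq:growth}. Every clustering function that always returns a partition of minimum cost has Properties \ref{ax:cont}--\ref{ax:iso}.
\end{theorem}
See the proofs in Sections \ref{sec:global} and \ref{sec:converse}. The first three properties already fix the shape of the clusters.

\begin{theorem}\label{thm:nearest}
Let $m\ge 2$ and let $f$ have Properties \ref{ax:cont}--\ref{ax:local}. There is a generator such that $D(x_i,\mu(K))\le D(x_i,\mu(K'))$ whenever $X$ is $k$-stable, $K,K'\in f(X,k)$ and $i\in K$.
\end{theorem}
See the proof in Section \ref{sec:div}.

\subsection{The Role of Symmetry}

\begin{theorem}\label{thm:sym}
Let $m\ge2$ and let $f$ have Properties \ref{ax:cont}--\ref{ax:prop}. Suppose that translating a $k$-stable $X$ never changes $f(X,k)$. Then the conclusion of Theorem \ref{thm:main}(a) holds with $\phi(x)=x^TMx$ for a positive definite matrix $M$. If the same is true of rotations, one can take $\phi(x)=\|x\|^2$.
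\end{theorem}
See the proof in Section \ref{sec:converse}. Scale-invariance is not assumed.

\section{Winning Partitions -- Proofs}\label{sec:win}

In this section and the next two, $f$ has Properties \ref{ax:cont}--\ref{ax:local}.

Let $\mathcal X_n\subset\R^{n(m+1)}$ be the open convex set of $n$-tuples of weighted points, in which positions may coincide. For a partition $\Gamma$ of $\{1,\dots,n\}$ into $k$ clusters, let $O_\Gamma$ be the interior of the set of data sets $X\in\mathcal X_n$ with $f(X,k)=\Gamma$. We say that $\Gamma$ \emph{wins} at $X\in\mathcal X_n$ if $X$ lies in the closure of $O_\Gamma$. Winners are always compared for the same $k$.

A $k$-stable $X$ lies in $O_{f(X,k)}$. So the sets $O_\Gamma$ have dense union, and every tuple has a winner. The set on which $\Gamma$ wins is closed. On $O_\Gamma$ the only winner is $\Gamma$.

\begin{lemma}\label{lem:ops}
A winner remains a winner if some of its clusters are deleted together with their points, or if two points of one cluster are merged. Under Property \ref{ax:prop}, it remains a winner if all weights are multiplied by a positive constant.
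\end{lemma}
\begin{proof}
Let $T$ be one of these operations, or the contraction of a pair within a cluster by a fixed $\lambda\in(0,1]$. Let $\Gamma'$ be the partition corresponding to $\Gamma$. The map $T$ is continuous and open. It suffices to show that $f$ returns $\Gamma'$ on a dense subset of the open set $T(O_\Gamma)$. This set then meets no other $O_\Delta$, so it lies in the closure of $O_{\Gamma'}$, and we can pass to limits.

For deletion, rescaling and contraction, take the images of the stable points of $O_\Gamma$, omitting images with coinciding positions. For merging, take the stable points $Y=T(X)$ of $T(O_\Gamma)$. Contracting the pair in $X$ with $\lambda\to0$ gives tuples at which $\Gamma$ wins. So $f$ returns $\Gamma$ on arbitrarily small perturbations of $Y$, and stability gives $f(Y,k)=\Gamma'$.
\end{proof}

\begin{lemma}\label{lem:light}
Let $X$ be a data set with at least $k$ points. Fix $r\ge0$ and a bounded region. Take $X'$ sufficiently close to $X$, and add $r$ sufficiently light points in the region. Then every winner at the enlarged tuple induces on $X'$ a partition into $k$ clusters that wins at $X$.
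\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples with the same winner, in which $X'\to X$, the added weights tend to $0$ and the added positions converge.

Suppose a cluster consists of added points only. Then another cluster contains at least two points of $X'$. Delete all remaining clusters. Merge the first cluster into one point. In the second, keep a point that is extreme among its points of $X$, and merge the rest. We get winners that keep together two points converging to weighted points at different positions, and that isolate a point of vanishing weight. This contradicts Property \ref{ax:cont}(b).

So each added point can be merged into a point of $X'$ in its cluster. In the limit, the induced partition wins at $X$.
\end{proof}

\section{Construction of the Divergence -- Proofs}\label{sec:div}

In this section $A,B,C,E$ are weighted points with positions $a,b,c,e$. For $a\ne b$, let $U(A,B)$ be the set of $y$ whose descendants join those of $A$ on all sufficiently small perturbations of $(A,B,y)$. This condition is open in $(A,B,y)$. The sets $U(A,B)$ and $U(B,A)$ are disjoint and have dense union. Also $a\in U(A,B)$: apply Property \ref{ax:cont}(b), counting the descendants of $a$ among those of $A$.

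\begin{lemma}\label{lem:half}
The closure of $U(A,B)$ is a half-space $\{g_{AB}\ge0\}$, where $g_{AB}$ is affine with unit gradient. Moreover $g_{BA}=-g_{AB}$, $g_{AB}(a)>0$, and $g_{AB}$ depends continuously on $(A,B)$.
\end{lemma}
\begin{proof}
Let $y_1,y_2\in U(A,B)$ and $0<\theta<1$. Add to $A,B$ points at $y_1,y_2$ of weights $\theta t$ and $(1-\theta)t$, with $t$ small. By Lemma \ref{lem:light}, a winner with two clusters separates $A$ from $B$. Merging the point at $y_2$ into $A$ or $B$, whichever shares its cluster, shows that $y_1$ is with $A$. Likewise $y_2$ is with $A$. Merging the two light points now shows that $\theta y_1+(1-\theta)y_2\notin U(B,A)$.

The set $\theta U(A,B)+(1-\theta)U(A,B)$ is open and misses $U(B,A)$, so it lies in the closure of $U(A,B)$. That closure is therefore convex, and so is the closure of $U(B,A)$. The two closures cover $\R^m$ and have disjoint interiors, which contain $a$ and $b$ respectively. Hence they are opposite half-spaces.

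If $(A',B')\to(A,B)$, the coefficients of $g_{A'B'}$ stay bounded, since it vanishes between $a'$ and $b'$. Every limit is nonnegative on $U(A,B)$ and nonpositive on $U(B,A)$, so it equals $g_{AB}$.
\end{proof}

We use the following observation twice.

\begin{quote}
$(*)$ Let $\Lambda$ be a two-dimensional space of affine functions. Arbitrarily close to any $c$ there is $c'\ne c$ such that no member of $\Lambda$ strictly separates $c$ from $c'$.
\end{quote}
Indeed, let $h,h'$ be a basis of $\Lambda$ with $h(c)=0$. Since $m\ge2$, we can take $c'$ on $\{h=0\}$, so close to $c$ that $h'(c)h'(c')\ge0$.

\begin{lemma}\label{lem:triangle}
If $a,b,c$ are distinct, then $g_{AB},g_{BC},g_{CA}$ span a two-dimensional space, and no two of them are proportional.
\end{lemma}
\begin{proof}
If the three were linearly independent, they would all be positive on an open set of vectors in $\R^{m+1}$. Dividing by the first coordinate gives an open set of $y$ at which they have the same sign. After exchanging $A$ and $B$ if necessary, we can choose $y\in U(A,B)\cap U(B,C)\cap U(C,A)$. Add to $A,B,C$ a light point at $y$. By Lemma \ref{lem:light}, a winner with three clusters attaches it to one of them, say to $A$. Deleting $B$ contradicts $y\in U(C,A)$. The span is not one-dimensional either, since one hyperplane cannot strictly separate each two of three points.

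For the second claim, fix $A$, $B$ and the weight of $C$. Let $S$ be the set of $c\notin\{a,b\}$ for which $g_{CB}$ is proportional to $g_{AB}$, and suppose $S\ne\emptyset$. It is closed in the connected set $\R^m\setminus\{a,b\}$ and misses $\{g_{AB}=0\}$. So it contains one of its boundary points, say $c$. The space $\Lambda=\spn(g_{AB},g_{AC})$ is two-dimensional.

Let $G$ be a small open ball around $c$ with $S$ removed, and let $c'\in G$. Apply the first claim to $ABC'$ and $CBC'$. It shows that the plane $\spn(g_{AB},g_{C'B})$ contains $g_{AC'}$ and $g_{CC'}$. These two functions are independent, because $g_{CC'}$ vanishes between $c$ and $c'$, while $g_{AC'}$ is close to $g_{AC}$ and does not vanish near $c$. By the first claim for $ACC'$, the plane contains $g_{AC}$ and so equals $\Lambda$. Thus $g_{C'B}\in\Lambda$ for all $c'\in G$.

Given $c_1\in G$, use $(*)$ to choose $c_2\in G$ with $g_{C_1C_2}\notin\Lambda$. Then $g_{C'C_2}\notin\Lambda$ for $c'$ near $c_1$. By the first claim for $BC'C_2$, the function $g_{C'B}$ is proportional to $g_{C_2B}$. So the line spanned by $g_{C'B}$ is locally constant on $G$. Follow a segment from a point of $G$ towards $c$ until it first meets $S$. By continuity this line is spanned by $g_{AB}$, which contradicts $G\cap S=\emptyset$.
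\end{proof}

\begin{lemma}\label{lem:phi}
There is a generator such that $\ell_c-\ell_e$ is a positive multiple of $g_{CE}$ whenever $c\neq e$. It is unique up to a positive factor and an affine summand.
\end{lemma}
\begin{proof}
Fix $A,B$. For $c\notin\{a,b\}$, Lemma \ref{lem:triangle} gives a unique $h_C\in\R g_{CA}$ with $h_C-g_{BA}\in\R g_{CB}$. It is nonzero and continuous in $C$. For distinct $a,b,c,e$,
\[
h_C-h_E\in\spn(g_{CA},g_{EA})\cap\spn(g_{CB},g_{EB}).
\]
Both planes contain $g_{CE}$. If they differ, then
\begin{equation}\label{eq:par}
h_C-h_E=t_{CE}\,g_{CE}\quad\text{for some real }t_{CE}.
\end{equation}
If they coincide, then $g_{EA}\in\Lambda:=\spn(g_{CA},g_{CB})$. For a fixed weight of $E$, this cannot hold on an open set of positions $e$: Lemma \ref{lem:triangle} would give $g_{EE'}\in\Lambda$ for all pairs in that set, contrary to $(*)$. By continuity, \eqref{eq:par} holds for all distinct $c,e\notin\{a,b\}$. Here $t_{CE}\ne0$, as $g_{CA}$ and $g_{EA}$ are independent.

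Two families satisfying \eqref{eq:par} with nonzero coefficients agree up to a common factor and a common summand. Indeed, the linear relation among the three functions $g$ of a triangle is unique up to a factor. So the ratio of the two coefficients is the same on all three sides, and any two pairs are linked by a chain of triangles.

Now repeat the construction with a base pair at two other positions, and match the two families on their common domain. This defines $h_C$ continuously for all $C$, and \eqref{eq:par} extends by continuity. Still $t_{CE}\ne0$, since otherwise $g_{CC'}$ and $g_{EC'}$ would be proportional for a third point $C'$ in the common domain. The pairs with distinct positions form a connected set. So $t_{CE}$ has constant sign, which we may take to be positive.

Thus $h_C(c)>h_E(c)$ for $e\ne c$, and $h_C(c)\ge h_E(c)$ for all $E$ by continuity. The function $\phi=\sup_Eh_E$ is therefore finite and convex, and $h_C$ touches it from below at $c$ only. A convex function with a continuous selection of subgradients is differentiable. So $h_C=\ell_c$, whatever the weight of $C$, and $\phi$ is strictly convex. Uniqueness was shown above.
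\end{proof}

We fix this generator. The \emph{bisector} of $c\ne e$ is the hyperplane $\{\ell_c=\ell_e\}$. By Lemma \ref{lem:triangle}, the point $c$ and the bisector determine $e$. Theorem \ref{thm:nearest} is contained in the next lemma.

\begin{lemma}\label{lem:voronoi}
If $\Gamma$ wins at $X$, $K,K'\in\Gamma$ and $i\in K$, then $\ell_{\mu(K)}(x_i)\ge\ell_{\mu(K')}(x_i)$.
\end{lemma}
\begin{proof}
By density we may assume that $X$ is stable, and we may assume $\mu(K)\ne\mu(K')$. Fix $y\ne x_i$ close to $x_i$, and move weight $t$ from point $i$ to a new point at $y$. By stability the inherited partition wins. Delete all clusters except these two, merge all their points other than the new one, and let $t\to0$. This gives $y\notin U(P_{K'},P_K)$ for all such $y$. That set is dense in $\{\ell_{\mu(K')}>\ell_{\mu(K)}\}$, so $x_i$ is not in this open half-space.
\end{proof}

\begin{lemma}\label{lem:growth}
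Property \ref{ax:iso} implies \eqref{eq:growth}.
\end{lemma}
\begin{proof}
Apply isolation and Lemma \ref{lem:voronoi} to unit weights at $x$ and $2c-x$, where $c\ne x$. We get $\ell_z(x)\le\ell_c(x)$ for all remote $z$. Hence $\ell_z(x)\to h(x):=\inf_c\ell_c(x)$. Suppose $h(x_0)>-\infty$ for some $x_0$. Since $\ell_z(x)\ge2\ell_z(x_0)-\phi(2x_0-x)$, the limit $h$ is finite everywhere, and thus affine. It lies below every $\ell_c$, so all tangents have the same gradient, which is absurd. Therefore $h\equiv-\infty$.
\end{proof}

Under \eqref{eq:growth}, $\ell_z\to-\infty$ uniformly on bounded sets, because an affine function on a simplex is largest at a vertex.

\section{Global Optimality -- Proofs}\label{sec:global}

We now also assume Property \ref{ax:prop} and \eqref{eq:growth}. A \emph{bad tie} is a data set with two winners of different cost. At a bad tie, let $\cA$ be the set of winners of largest value and $\cB$ the set of the other winners. Put $s_\Gamma=1$ for $\Gamma\in\cA$ and $s_\Gamma=-1$ for $\Gamma\in\cB$. Our goal is to exclude bad ties.

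Consider a family of partitions of a data set, each having distinct cluster centers. The \emph{walls} of a partition are the bisectors of pairs of its centers. The walls of all the partitions cut $\R^m$ into open \emph{chambers}. The \emph{label} of a chamber for $\Gamma$ is the cluster $K\in\Gamma$ for which $\ell_{\mu(K)}$ is largest there. The label of a data point is its cluster. Every cluster labels some chamber. Two chambers are \emph{adjacent} if they share an $(m-1)$-dimensional face, and the adjacency graph is connected.

A \emph{variation} $\sigma$ assigns a vector $\sigma_i\in\R^{m+1}$ to each point. Its \emph{total} is $\tot\sigma=\sum_i\sigma_i$. Call a bad tie \emph{regular} if its family of winners has the following properties.
\begin{itemize}
\item[(R1)] Different clusters have different centers, and no two winners share a cluster or a wall.
\item[(R2)] No data point lies on two different walls.
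\item[(R3)] Any prescribed changes of the cluster sums, having the same total for each winner, are produced by some variation.
\end{itemize}

\begin{lemma}\label{lem:regular}
If there is a bad tie, then there is a regular one.
\end{lemma}
\begin{proof}
\emph{Generic tuples.} Put $N=n(m+1)$. Call $X\in\mathcal X_n$ \emph{generic} if the following hold. In (ii) and (iii), $H$ is the bisector of $\mu(K_1),\mu(K_2)$ and $H'$ that of $\mu(K_3),\mu(K_4)$, for nonempty subsets $K_1\neq K_2$ and $K_3\ne K_4$.
\begin{itemize}
\item[(i)] Different nonempty subsets have different centers.
\item[(ii)] If the indicator vectors of $K_1,\dots,K_4$ are linearly independent, then $H\ne H'$.
\item[(iii)] If the indicator of $\{i\}$ is not in their span and $H\ne H'$, then $x_i\notin H\cap H'$.
\end{itemize}
Where (i) fails, one position is determined by the other coordinates. For (ii), choose linear coordinates that include the four sums. If $H=H'$, the fourth center is determined by the other three. For (iii), choose linear coordinates that include $p_i$ and in which the four sums do not depend on it. If $x_i\in H\cap H'$, some two coordinates of $x_i$ are determined by all remaining coordinates.

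So the non-generic tuples form a countable union of compact sets, each of which embeds in $\R^{N-2}$. Such a union has topological dimension at most $N-2$, and its complement in a connected open subset of $\R^N$ is connected and dense \cite[Chapters III and IV]{HW}.

\emph{Adding light points.} Let $X_0$ be a bad tie and $y_1,\dots,y_r\in\R^m$, $r\ge0$. Let $\cU$ be a small connected open set consisting of all tuples near $X_0$, enlarged by light points near $y_1,\dots,y_r$. By Lemma \ref{lem:light}, $\cU$ is covered by two relatively closed sets, on which some winner induces a member of $\cA$ or of $\cB$ respectively. Both are nonempty: add very light points to a tuple of $O_\Gamma$ near $X_0$, and use Lemma \ref{lem:light} again. By the definition of a winner, both then have interior points. So they meet at a generic tuple, which is a bad tie if $\cU$ is small.

If $X_0$ is generic and the $y_j$ lie in chambers, Lemma \ref{lem:voronoi} forces the new points to carry the labels of their chambers. Each winner at $X_0$ then has at most one winning extension.

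\emph{No shared clusters.} Choose a generic bad tie with the fewest triples $(\Gamma,\Gamma',K)$ such that $\Gamma\ne\Gamma'$ are winners and $K\in\Gamma\cap\Gamma'$. Suppose such a triple exists. We claim that some chamber is labeled by a common cluster for one of $\Gamma,\Gamma'$ and has a different label for the other. If not, there are adjacent chambers such that the first has a common label $K_0$, and the second has labels $K_1\in\Gamma\setminus\Gamma'$ and $K_2\in\Gamma'\setminus\Gamma$. Then $\mu(K_0)$ has the same bisector with $\mu(K_1)$ as with $\mu(K_2)$, contrary to Lemma \ref{lem:triangle}. Adding a light point in the chamber just found destroys a triple and creates none. This contradicts minimality.

\emph{No shared walls.} Suppose $K_1,K_2\in\Gamma$ and $K_3,K_4\in\Gamma'\ne\Gamma$ give the same wall. By (ii), a nonzero combination of the indicators of $K_1,K_2$ equals a combination of those of $K_3,K_4$. Compare level sets. Since no cluster is shared, either one cluster is the union of the other pair, or $K_1\cup K_2=K_3\cup K_4$.

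The first case is impossible, since each of the four clusters lies weakly on one side of the wall and its center lies strictly on that side. In the second case let $K_1,K_3$ be on the same side. Points that change cluster lie on the wall, so
\[
\Phi(P_{K_1})+\Phi(P_{K_2})=\ell_{\mu(K_1)}(P_{K_3})+\ell_{\mu(K_2)}(P_{K_4})<\Phi(P_{K_3})+\Phi(P_{K_4}).
\]
By symmetry the reverse inequality also holds, a contradiction. Thus every generic bad tie without shared clusters satisfies (R1).

\emph{The remaining conditions.} Add a light point in every chamber, obtaining a new generic bad tie. It has no shared clusters, so it satisfies (R1). The labels of adjacent chambers differ for at most one winner. Transferring a vector between their points therefore changes the cluster sums of that winner only. By connectedness, such transfers produce all changes with total $0$, and varying a single new point adjusts the total. So (R3) holds, using the new points alone.

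In particular, an old point $i$ can be varied with all cluster sums fixed. Hence the indicator of $\{i\}$ is not in the span of the cluster indicators, and (iii) gives (R2) for it. The new points lie on no wall.
\end{proof}

Fix a regular bad tie $X_0$. Let $R_0$ be the set of tuples at which some member of $\cA$ wins.

\begin{lemma}\label{lem:move}
Let $z$ be sufficiently remote, and let the variation $\sigma$ satisfy at $X_0$
\begin{equation}\label{eq:dir}
s_\Gamma\bigl(dF_\Gamma(\sigma)-\ell_z(\tot\sigma)\bigr)>0\qquad\text{for all }\Gamma\in\cA\cup\cB.
\end{equation}
Then there is $\rho>0$ such that $X+t\sigma'\in R_0$ whenever $X\in R_0$, $\|X-X_0\|<\rho$, $\|\sigma'-\sigma\|<\rho$ and $0\le t<\rho$.
\end{lemma}
\begin{proof}
\emph{Step 1: enlarging the data.} Add the point $Z=(1,z)$ to $X_0$ and ask for $k+1$ clusters. In every winner, $Z$ is a cluster by itself. Otherwise a point of $X_0$ would have a remote center while another center lies in the convex hull of $X_0$, contrary to \eqref{eq:growth} and Lemma \ref{lem:voronoi}. By Lemma \ref{lem:ops}, every winner is thus of the form $\Gamma\cup\{\{Z\}\}$ with $\Gamma\in\cA\cup\cB$.

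Form walls and chambers for all partitions of this form. The new walls are distinct by Lemma \ref{lem:triangle}. For remote $z$, they avoid a fixed ball that contains $X_0$ and meets every old wall. So no wall belongs to two partitions. By (R2) and Lemma \ref{lem:voronoi}, each point of $X_0$ has the same labels as some chamber next to it. So does $Z$, since $\ell_z$ is strictly largest at $z$.

Choose a location in every chamber. Let $\cU$ be the set of tuples within $\delta$ of $(X_0,Z)$, enlarged by one point for each chamber, of weight below $\delta$ and within $\delta$ of the chosen location. Call all points of such a tuple \emph{sites}. The labels extend each $\Gamma$ to a partition $\hat\Gamma$ of the sites.

Join the sites of adjacent chambers, and join each remaining site to a chamber site with the same labels. This gives a connected graph, whose edges we call \emph{gates}. A gate $g=(\alpha,\beta)$ is \emph{free} if its ends have the same labels. Otherwise the labels differ for exactly one $\Gamma$, and $g$ \emph{belongs} to $\Gamma$. Let $T_g\xi$ be the variation that transfers $\xi\in\R^{m+1}$ from $\alpha$ to $\beta$. If $g$ belongs to $\Gamma$, then
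\[
dF_{\hat\Gamma}(T_g\xi)=L_g(\xi),\qquad L_g=\ell_{c_\beta}-\ell_{c_\alpha},
\]
where $c_\alpha,c_\beta$ are the current centers of the clusters of $\alpha,\beta$ in $\hat\Gamma$. Otherwise $T_g\xi$ does not change $F_{\hat\Gamma}$.

For a free gate, choose a closed ball $G_g$ inside a chamber with its labels. For any other gate, choose a closed ball $G_g$ centered in the common face and meeting no other wall. For small $\delta$, Lemmas \ref{lem:light} and \ref{lem:voronoi} and continuity give two facts throughout $\cU$.
\begin{itemize}
\item Every winner is some $\hat\Gamma$. This remains true on the sites after one more point of weight below $\delta$ is added in a ball $G_g$.
\item Under the nearest center rule, points of $G_g$ have all the labels common to $\alpha$ and $\beta$. If $g$ belongs to $\Gamma$, their label for $\hat\Gamma$ is that of $\beta$ where $L_g>0$ and that of $\alpha$ where $L_g<0$, and both signs occur in $G_g$.
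\end{itemize}

Let $R\subset\cU$ be the relatively closed set where some $\hat\Gamma$ with $\Gamma\in\cA$ wins. A \emph{normal} at $Y\in R$ is a vector $\nu$ with $\langle\nu,Y'-Y\rangle\le O(\|Y'-Y\|^2)$ for $Y'\in R$. We use the following principle.
\begin{quote}
$(**)$ A segment $Y+t\tau$ in $\cU$ that starts in $R$ stays in $R$, provided $\langle\nu,\tau\rangle\le0$ for all normals at points near it.
\end{quote}
Indeed, if $Y'$ is a point of $R$ nearest to $Y+t\tau$, then $Y+t\tau-Y'$ is a normal at $Y'$. So, as long as it is small, the squared distance to $R$ has nonpositive upper right derivative.

\emph{Step 2: one gate.} Let $Y\in R$, let $g=(\alpha,\beta)$ be a gate in either orientation, and let $y\in G_g$, with $L_g(y)\ne0$ if $g$ is not free. Suppose $y$ has the label of $\alpha$ for all $\Gamma\in\cB$ and the label of $\beta$ for all $\Gamma\in\cA$. We claim that $Y+tT_g(1,y)\in R$ for small $t>0$.

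Approximate $Y$ by $Y'\in O_{\hat\Gamma}$ with $\Gamma\in\cA$. Subtract the vector $t(1,y)$ from site $\alpha$ of $Y'$ and make it a separate point. Consider a winner at the resulting tuple. If it extended a member of $\cB$, the new point would be with $\alpha$. Merging them would give a second winner at $Y'$, which is impossible. So it extends a member of $\cA$, and the new point is with $\beta$. Merging these gives $Y'+tT_g(1,y)\in R$. The admissible range of $t$ is uniform for $Y'$ near $Y$, so the claim follows.

Let $\nu$ be a normal at $Y$, and consider the affine function $h(y)=\langle\nu,T_g(1,y)\rangle$. Apply the claim in both orientations. If $g$ is free, $h$ vanishes on $G_g$, hence identically. If $g$ belongs to $\Gamma$, then on $G_g$ we have $h\le0$ where $s_\Gamma L_g>0$, and $h\ge0$ where $s_\Gamma L_g<0$. Hence
\begin{equation}\label{eq:theta}
\langle\nu,T_g\xi\rangle=-s_\Gamma\theta_gL_g(\xi)\quad\text{for all }\xi,\text{ with some }\theta_g\ge0.
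\end{equation}

It follows that \emph{a small transfer through a gate of $\Gamma$ that preserves $F_{\hat\Gamma}$ also preserves $R$}. To see this, restrict $s_\Gamma F_{\hat\Gamma}$ to the affine space of transfers through that gate. It is a $C^1$ function with nonzero differential, and so a coordinate in a local chart. The starting point can therefore be joined to points arbitrarily near the endpoint by $C^1$ arcs along which this function has positive derivative. The same holds for fine inscribed polygons. These stay in $R$ by \eqref{eq:theta} and $(**)$, and $R$ is closed. The admissible size of the transfer is locally uniform in the starting point.

\emph{Step 3: two gates.} Fix $Y$ and $\nu$. We show that $\theta_g$ is the same for all gates of $\Gamma$. Let $g,g'$ lead from two different clusters, with sums $P_1,P_3$, into a third cluster with sum $P_2$. The change of $F_{\hat\Gamma}$ under $T_g\xi+T_{g'}\xi'$ is
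\[
b(\xi,\xi')=\Phi(P_1-\xi)+\Phi(P_2+\xi+\xi')+\Phi(P_3-\xi')-\sum_{j=1}^3\Phi(P_j).
\]
The forms $L_g,L_{g'}$ are independent by Lemma \ref{lem:triangle}, and $m+1\ge3$. The implicit function theorem thus gives arbitrarily small $\xi\ne0$ with $b(\xi,0)=b(\xi,\xi)=0$. Such a $\xi$ is not parallel to $P_2$, because $L_g(\xi)=o(\|\xi\|)$ and $L_g(P_2)>0$. Therefore
\[
b(0,\xi)=b(0,\xi)+b(\xi,0)-b(\xi,\xi)=2\Phi(P_2+\xi)-\Phi(P_2+2\xi)-\Phi(P_2)<0.
\]
Fix $\eta,\eta'$ with $L_g(\eta)=L_{g'}(\eta')=1$. There is $u>0$, tending to $0$ with $\xi$, such that $b(u\eta,\xi)=0$. There is also $u'=-u+o(u)$ with $b(u\eta,u'\eta')=0$. Each of the four moves
\[
(0,0)\to(\xi,0)\to(\xi,\xi)\to(u\eta,\xi)\to(u\eta,u'\eta')
\]
uses one gate and preserves $F_{\hat\Gamma}$. So $Y+uT_g\eta+u'T_{g'}\eta'\in R$, and letting $\xi\to0$ gives $\langle\nu,T_g\eta-T_{g'}\eta'\rangle\le0$. Exchanging the gates gives equality, that is, $\theta_g=\theta_{g'}$.

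The gates of $\Gamma$ form a connected multigraph on the $k+1\ge3$ clusters of $\hat\Gamma$. Any two gates are thus linked by a chain in which consecutive gates share exactly one cluster. So they all have the same coefficient $\theta_\Gamma$. Every variation $\tau$ with total $0$ is a sum of transfers through gates, and hence
\begin{equation}\label{eq:normal}
\langle\nu,\tau\rangle=-\sum_\Gamma\theta_\Gamma s_\Gamma\,dF_{\hat\Gamma}(\tau),\qquad\theta_\Gamma\ge0.
\end{equation}

\emph{Step 4: removing the added points.} Extend $\sigma'$ to a variation $\tau$ that equals $-\tot\sigma'$ at $Z$ and $0$ at the chamber sites. By \eqref{eq:dir}, if $\delta$ and $\rho$ are small, then $s_\Gamma dF_{\hat\Gamma}(\tau)>0$ on $\cU$ for all $\Gamma$. By \eqref{eq:normal} and $(**)$, moving along $\tau$ preserves $R$. Take $\rho$ so small that the segments used below stay in $\cU$. This choice does not depend on the weights of the chamber sites, which do not move.

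Let $X\in O_\Gamma$ with $\Gamma\in\cA$ and $\|X-X_0\|<\rho$. Add $Z$ and very light chamber sites. By Lemmas \ref{lem:light} and \ref{lem:ops}, the result $Y$ lies in $R$. Hence $Y+t\tau\in R$. Let the weights of the chamber sites tend to $0$, apply Lemma \ref{lem:light}, and delete the cluster of $Z$. This gives $X+t\sigma'\in R_0$. Every $X\in R_0$ with $\|X-X_0\|<\rho$ is a limit of such tuples.
\end{proof}

\begin{lemma}\label{lem:notie}
There are no bad ties.
\end{lemma}
\begin{proof}
Otherwise take a regular bad tie $X_0$, and regard $X_0$ also as a variation, with total $P$. By homogeneity, $dF_\Gamma(X_0)=F_\Gamma$, both evaluated at $X_0$. Choose a number $v$ with $s_\Gamma(F_\Gamma-v)>0$ for all winners. Choose two remote points $z\ne z'$. Since $\ell_z\ne\ell_{z'}$, there is $\xi$ with $\ell_z(\xi)+\ell_{z'}(P-\xi)=v$.

Every winner has at least two different centers. So (R3) gives a variation $\sigma_1$ with total $\xi$ and
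\[
dF_\Gamma(\sigma_1)-\ell_z(\xi)=\tfrac12(F_\Gamma-v)\quad\text{for all winners }\Gamma.
\]
Then $\sigma_2=X_0-\sigma_1$ satisfies $dF_\Gamma(\sigma_2)-\ell_{z'}(\tot\sigma_2)=\frac12(F_\Gamma-v)$ as well.

Apply Lemma \ref{lem:move} first to $(z,\sigma_1)$ and then to $(z',\sigma_2)$. For a small $t>0$ we get $X_0+t\sigma_1+t\sigma'\in R_0$ for all $\sigma'$ near $\sigma_2$. Thus $R_0$ contains a neighborhood of $(1+t)X_0$. By proportionality, each $\Gamma\in\cB$ wins at $(1+t)X_0$, so $O_\Gamma$ meets $R_0$. But on $O_\Gamma$ the only winner is $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Lemma \ref{lem:growth} gives \eqref{eq:growth}. By Lemma \ref{lem:notie}, all winners at a data set $X$ have the same cost $V(X)$. Choose distinct locations $z_1,\dots,z_k$ not used by $X$. Let $X_t$ be $X$ with a point of weight $t>0$ added at each $z_j$.

Each $Q_\Gamma(X_t)$ is continuous in $t$. It is also nondecreasing, being a minimum over centers of nondecreasing functions. For $t'$ near $t$, every winner at $X_{t'}$ wins at $X_t$. So $V(X_t)$ is continuous and nondecreasing. For small $t$, Lemma \ref{lem:light} gives $V(X)\le V(X_t)$.

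For large $t$, divide all weights by $t$. By Lemmas \ref{lem:ops} and \ref{lem:light}, a winner puts the $z_j$ into different clusters, whose centers tend to the $z_j$. Fix a partition that wins for arbitrarily large $t$. By Lemma \ref{lem:voronoi}, it puts each $x_i$ with a $z_j$ minimizing $D(x_i,z_j)$. Using the $z_j$ as centers, we obtain
\[
V(X)\le V(X_t)\le\sum_iw_i\min_jD(x_i,z_j).
\]
Let the $z_j$ tend to the centers of an optimal partition of $X$. It follows that every winner is optimal. So $f(X,k)$ is optimal on the open dense set $\bigcup_\Gamma O_\Gamma$, which contains all $k$-stable data sets.

For uniqueness, suppose another generator also has this property. If $y\in U(A,B)$, the partition attaching a light point at $y$ to $A$ is optimal for that generator. In the limit, $y$ is at least as close to $a$ as to $b$ in its divergence. So it defines the same half-spaces, and Lemma \ref{lem:phi} applies.
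\end{proof}

\section{The Converse and the Symmetric Case -- Proofs}\label{sec:converse}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Consider assignments of the points to $k$ numbered boxes, some possibly empty, and put $\Phi(0)=0$. Splitting an extreme point off a box with at least two points increases the value. So an optimal assignment has no empty box, and therefore has distinct centers. Moving $p_i$ from a box with center $c$ to one with center $e$ changes the value by at least $(\ell_e-\ell_c)(p_i)$. Hence an optimal partition obeys the nearest center rule, and does so strictly if it is unique.

\emph{A unique optimum is stable.} Let $\Gamma$ be the unique optimum of $X$. Take optimal assignments for a sequence of ever smaller perturbations of $X$, or of $X$ with a point $y$ of weight $0$. Along a subsequence, the fraction of each point's weight in each box converges. The limiting box sums are the expected sums when the points of $X$ are placed independently with these probabilities. Their value is at least $F_\Gamma(X)$. By convexity, every assignment of positive probability is optimal.

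Two numberings of $\Gamma$ cannot differ in just one point, so the placement is deterministic. Thus the centers converge to those of $\Gamma$. The nearest center rule then places all descendants with their parents, and decides every $y$ outside the bisectors. This proves stability and parts (b), (c) of Property \ref{ax:cont}.

\emph{Unique optima are dense.} Let $\Gamma$ be any optimum, and contract all its clusters by $\lambda$. Then $F_\Gamma$ is constant in $\lambda$. Every other $F_\Delta$ is convex in $\lambda$, at most $F_\Gamma$ at $\lambda=1$, and less than $F_\Gamma$ at $\lambda=0$. So $\Gamma$ is the unique optimum for $\lambda<1$. This proves Property \ref{ax:cont}(a). It also shows that a stable data set has only one optimum.

\emph{The other properties.} Locality and proportionality follow from uniqueness of the optimum. For centric consistency we use the convexity argument of \cite{KK,K}. Contracting a pair within a cluster of the unique optimum $\Gamma$ preserves $F_\Gamma$. For $\Delta\ne\Gamma$, the value $F_\Delta$ is convex in $\lambda$ and less than $F_\Gamma$ at $\lambda=1$. At $\lambda=0$, its box sums are a convex combination of those of two assignments of $X$ that keep the pair together, so $F_\Delta\le F_\Gamma$. Hence $F_\Delta<F_\Gamma$ for $0<\lambda\le1$.

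Finally, a cluster containing a remote $z$ and another point has a remote center. By \eqref{eq:growth} its cost tends to infinity. So isolating $z$ is eventually the unique optimum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
As in Lemma \ref{lem:ops}, translations preserve winners. They therefore carry the half-spaces of Lemma \ref{lem:half} to the corresponding half-spaces. By uniqueness in Lemma \ref{lem:phi},
\[
D(x+t,c+t)=\kappa(t)D(x,c)
\]
for some $\kappa(t)>0$. The function $\kappa$ is continuous and multiplicative, so $\kappa(t)=e^{\langle u,t\rangle}$ for some $u\in\R^m$. Hence the distributional Hessian of $\phi$ is $2e^{\langle u,x\rangle}M$ for a constant matrix $M$, which is positive definite by strict convexity. Symmetry of third derivatives gives $u_iM_{jl}=u_jM_{il}$. If $u\ne0$, then $M$ has rank at most one, contrary to $m\ge2$.

So $\phi(x)=x^TMx$ up to an affine summand, and \eqref{eq:growth} holds. Isolation was used only to obtain \eqref{eq:growth}, so Section \ref{sec:global} applies. Under rotation invariance, uniqueness shows that $W^TMW$ is proportional to $M$ for every rotation $W$. Determinants show that the factor is $1$, so $M$ is a multiple of the identity.
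\end{proof}

\section{Discussion}

Locality ties together the different numbers of clusters. Without it, one could use one quadratic form for $k=2$ and an unrelated one for $k\ge3$, since every other property concerns a single $k$. Centric consistency supplies the affine structure. Without it, one could apply $k$-means after a homeomorphism of $\R^m$ that bends the boundaries between clusters.

The result has limits. We contract pairs within a cluster, and we do not claim that contraction of whole clusters suffices. Arbitrarily small weights are used throughout, so functions defined only on equally weighted points are not covered. Neither are dimension one and divergences on proper subsets of $\R^m$, such as the Kullback--Leibler divergence. We do not know whether global optimality follows from the first three properties alone.

\section{Conclusions}

Centric consistency was proposed as a property of $k$-means and a way to generate test data for it. For weighted data in dimension at least two, its pairwise form and four further properties characterize exact Bregman clustering with a divergence satisfying \eqref{eq:growth}, up to a nowhere dense set of inputs. In particular, suppose a function is invariant under rigid motions and misses the $k$-means optimum on even one stable data set. Then it must violate continuity, centric consistency for pairs, locality or proportionality.

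\end{document}
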